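# Second-Order Risk Bounds for Amortized Structural Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized structural variational inference (ASVI) approximates the posterior of dependent latent variables with a shared encoder. Existing risk bounds charge the full amortization gap, so they certify the parametric rate only when the gap is of order $1/n$. We show that the cost of the gap depends on the geometry of the encoder class. In regular models, a gap of at most $\delta^2$ near the truth costs $\delta^2$ for arbitrary classes and $\delta^3$ for convex classes. It costs $\delta^4\log^2(1/\delta)$ for symmetric convex classes that keep this accuracy when scaled by one half. All three orders are sharp, including the logarithm. The bounds have exponential tails, cover the untempered objective, and need no complexity condition on the encoder. We extend them to finite ensembles and fully connected ReLU networks, and verify their assumptions for nonlinear state-space models.

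## 1 INTRODUCTION

Variational inference (VI) replaces a posterior distribution by its best approximation in a tractable family. When every observation has its own latent variable, amortized VI computes the local variational parameters with one shared encoder. Fan et al. (2026) combine this device with families that retain the dependence among the latent variables, and call the method ASVI. Their main theorem bounds the risk for the global parameter by a statistical term plus a multiple of the *amortization gap* $\Delta^2$. This is the smallest Kullback–Leibler (KL) divergence per observation from the encoder family to the true latent posterior.

Linear dependence on the approximation error is standard in this theory. It appears in the general bounds of Yang et al. (2020), Alquier and Ridgway (2020) and Zhang and Gao (2020). It also appears in the oracle inequalities for variational autoencoders of Tang and Yang (2021) and Gassiat and Le Corff (2024). Wang et al. (2022) avoid the term by using a family that contains the latent posterior. Must an encoder really be accurate to $1/n$ for the parameter risk to be of order $1/n$?

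Several results suggest that it need not be. The bias of a variational estimator is locally driven by the derivative of the gap in the parameter (Westling and McCormick, 2019; Balke et al., 2026). Plummer (2026) shows that, at an interior KL projection, functionals in the tangent space of the family have second-order bias. Importance weighted VI can be efficient although its gap is much larger than $1/n$ (Chérief-Abdellatif et al., 2025). In semiparametric regression, the bias of series estimators is a product of two approximation errors (Donald and Newey, 1994). To our knowledge, no earlier result gives a finite-sample risk bound of higher order in the gap for general encoder classes.

We obtain such bounds by showing that, for a convex class, a gap that is small near the truth must also be flat there. Our contributions are the following.

1. We prove a version of the theorem of Fan et al. (2026) for arbitrary models and families. It has exponential tails and subtracts the gap at the fitted parameter. It also repairs a hypothesis without which their statement fails (Theorem 1 and Section 4.2).
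2. In regular models we replace the gap $\delta^2$ by $\delta^3$ or $\delta^4\log^2(1/\delta)$, with statistical term $1/n$ and no logarithm. This is our main result (Theorem 2). We prove matching lower bounds (Theorem 4).
3. For ReLU networks with the size and approximation rate considered by Fan et al., we improve the rate $n^{-2p/(2p+1)}$ to $n^{-4p/(4p+1)}$, up to logarithms and on average over widths (Theorem 3). In state-space models we halve, to leading order, the window length that guarantees the parametric rate (Corollary 1).

Section 2 describes the method and Section 3 states the upper bounds. Section 4 gives the lower bounds and a counterexample. Proofs are in the supplementary materials.

## 2 AMORTIZED STRUCTURAL VARIATIONAL INFERENCE

Let $X=(X_1,\dots,X_n)$ be observed and $Z=(Z_1,\dots,Z_n)$ latent, with positive joint density $p_\theta(x,z)$. Write $p^{(n)}_\theta$ for the marginal density of $X$, $\pi_\theta$ for the law of $Z$ given $X$, and $\Pi$ for the prior. The data are generated under $\theta^*$, and
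$$\ell(\theta)=\log p^{(n)}_\theta(X)-\log p^{(n)}_{\theta^*}(X).$$

Applied to the data, a class of encoders produces a family $\mathcal Q$ of distributions for $Z$. For $\alpha\in(0,1]$, the objective of Yang et al. (2020) and Fan et al. (2026) is
$$\Psi(\rho,q)=\int\{-\ell(\theta)+\mathrm{KL}(q\|\pi_\theta)\}\,\rho(d\theta)+\frac1\alpha\mathrm{KL}(\rho\|\Pi).$$
Here $q\in\mathcal Q$, and $\rho$ is any distribution for $\theta$. At $\alpha=1$ this is the negative evidence lower bound, up to a constant. We let $(\hat\rho,\hat q)$ be any pair with $\Psi(\hat\rho,\hat q)\le\inf\Psi+1$, and assume measurability where it is needed.

Our main example is the Markov family. Let the latent variables take values in a probability space $(\mathsf Z,\nu)$. A sequence $f=(f_1,\dots,f_n)$ of bounded *logits* on $\mathsf Z^2$, with $f_1$ not depending on its first argument, defines
$$q_f(z)=\prod_{i=1}^nQ^f_i(z_{i-1},z_i),\qquad Q^f_i(z,z')=\frac{e^{f_i(z,z')}}{\int e^{f_i(z,y)}\,\nu(dy)}.\tag{1}$$
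An encoder $\gamma$ with window $k$ sets $f_i(z,z')=\gamma(z,z',X_{i:i+k})$, with padding at the two ends of the sequence.

## 3 THEORETICAL RESULTS

Let $D_\alpha(p\|p')=(\alpha-1)^{-1}\log\int p^\alpha p'^{\,1-\alpha}$ be the Rényi divergence, with $D_1=\mathrm{KL}$. As in Fan et al. (2026), the loss is
$$D^{(n)}_\alpha(\theta,\theta^*)=n^{-1}D_\alpha\big(p^{(n)}_\theta\|p^{(n)}_{\theta^*}\big).$$
We first treat arbitrary models, then regular models, and finally state-space models.

**Definition 1.** *The gap profile and the amortization gap are*
$$G(\theta)=\inf_{q\in\mathcal Q}n^{-1}\mathrm{KL}(q\|\pi_\theta),\qquad \Delta^2=G(\theta^*).$$

Thus $\Delta^2$ is the quantity $\Delta^2_{\rm ASVIGap}$ of Fan et al.

**Definition 2.** *For $\lambda,\varepsilon>0$, let $\mathcal B=\{\theta:D_{1+\lambda}(p_{\theta^*}\|p_\theta)\le n\varepsilon^2\}$ and*
$$\Delta^2_{\rm VI}=\alpha\varepsilon^2-n^{-1}\log\Pi(\mathcal B).$$

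**Theorem 1.** *Let $\alpha\in(0,1)$ and $\lambda,\varepsilon,t>0$. With probability at least $1-2e^{-t}$,*
$$(1-\alpha)\int D^{(n)}_\alpha(\theta,\theta^*)\,d\hat\rho+\alpha\int G\,d\hat\rho\le\alpha\Big(1+\frac1\lambda\Big)\Delta^2+\Delta^2_{\rm VI}+\frac{1+(1+1/\lambda)t}{n}.$$

Dropping $\int G\,d\hat\rho$ gives a bound of the form stated by Fan et al., with their constant $D$ equal to $1+1/\lambda$ and with exponential tails. Rényi neighborhoods of order above one were used by Zhang and Gao (2020). Section 4.2 shows that second-moment neighborhoods do not suffice here.

The extra term on the left indicates that the relevant quantity is the difference $\Delta^2-G(\theta)$. We control it under two assumptions. They involve constants $A\ge1$ and $0<r\le1/(2A)$, and the ball $U=\{\theta:|\theta-\theta^*|\le r\}$.

**Assumption 1 (regular model).** *The parameter space $\Theta\subset\mathbb R^d$ is open and convex, and:*

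*(i) The prior is carried by a closed set $\Theta_0\supset U$ whose closed $r$-neighborhood lies in $\Theta$. Its density is at most $A$, and at least $1/A$ on $U$.*

*(ii) The map $\theta\mapsto\log p_\theta(x,z)$ is $C^2$, with Hessian of operator norm at most $An$.*

*(iii) For all $\theta\in\Theta$, $\;nD^{(n)}_{1/2}(\theta,\theta^*)\ge n|\theta-\theta^*|^2/A-A$.*

**Assumption 2 (regular family).** *For each $X$ there are a Banach space $(\mathbb V,\|\cdot\|_\infty)$, a Hilbert seminorm $\|\cdot\|\le\|\cdot\|_\infty$, and a map $f\mapsto q_f$ from $\mathbb V$ to distributions of $Z$. Put $K(f,g)=n^{-1}\mathrm{KL}(q_f\|q_g)$. For every $B'$ there is a constant $C'$, independent of $n$ and $X$, such that (i)–(iii) hold whenever $\|f\|_\infty,\|g\|_\infty,\|v\|_\infty\le B'$.*

*(i) $\|f-g\|^2/C'\le K(f,g)\le C'\|f-g\|^2$.*

*(ii) $K(f+v,g+v)\le(1+C'\|v\|_\infty)K(f,g)$.*

*(iii) $K(\cdot,g)$ is $C^2$ on finite-dimensional subspaces. Its second derivative at $f$ in any direction $\zeta$ has absolute value at most $C'\|\zeta\|^2$.*

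*(iv) For $\theta\in U$ we have $\pi_\theta=q_{f_\theta}$. The map $\theta\mapsto f_\theta$ is smooth, with $\|\partial_{\mathbf e}^jf_\theta\|_\infty\le A^{j+1}j!$ for all unit vectors $\mathbf e$ and all $j\ge0$.*

Assumption 2 concerns the ambient space of logits and does not involve the encoder. Corollary 1 verifies it for the family (1).

Fix $B>0$. An *encoder class* is any nonempty set $\mathcal F\subset\{f:\|f\|_\infty\le B\}$, possibly depending on $X$. It defines the family $\mathcal Q=\{q_f:f\in\mathcal F\}$.

**Definition 3.** *An encoder class is $\delta$-accurate if its gap profile is at most $\delta^2$ on $U$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\alpha\in(0,1]$. There is a constant $C$, depending only on $d$, $\alpha$, $B$ and the constants in the assumptions, with the following property. For every $t>0$, with probability at least $1-e^{-t}$, simultaneously for all encoder classes $\mathcal F$ and all $\delta\in(0,1/2]$,*
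$$\int D^{(n)}_\alpha(\theta,\theta^*)\,d\hat\rho\le A\int|\theta-\theta^*|^2\,d\hat\rho\le C\Big(\frac{1+t}{n}+\mathcal E\Big),$$
*where $\mathcal E$ may be taken as follows.*

*(a) For any class, $\mathcal E=\Delta^2$.*

*(b) If $\mathcal F$ is convex and $\delta$-accurate, then $\mathcal E=\Delta^2\delta\le\delta^3$.*

*(c) If $\mathcal F$ is convex, $\mathcal F=-\mathcal F$, and $\frac12\mathcal F$ is $\delta$-accurate, then*
$$\mathcal E=\Delta^2\delta^2\log^2(1/\delta)\le\delta^4\log^2(1/\delta).$$

*(d) Let $\mathcal F$ consist of all averages of $M\ge\delta^{-2}$ members of an encoder class $\mathcal H$, with repetitions allowed. If the convex hull of $\mathcal H$ satisfies the hypothesis of (b), then $\mathcal E=\delta^3$. If it satisfies that of (c), then $\mathcal E=\delta^4\log^2(1/\delta)$.*

Part (c) covers norm balls of tables, splines and kernel expansions. Part (d) covers nonconvex architectures that average $M$ bounded neurons or subnetworks. Under the hypothesis of (c), a gap of order $1/(\sqrt n\log n)$ already gives risk $O(1/n)$. A bound linear in the gap would give only $O(1/(\sqrt n\log n))$.

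Fan et al. use fully connected ReLU networks. Let $\mathcal F_w$ be the class of such networks with a given depth, width $w$, and output bounded by $B$. Rescaling the last layer and placing two networks side by side show that, for $|a|\le1$ and $0\le s\le1$,
$$a\mathcal F_w\subset\mathcal F_w\subset\mathcal F_{w+1},\qquad(1-s)\mathcal F_w+s\mathcal F_{w'}\subset\mathcal F_{w+w'}.\tag{2}$$

**Theorem 3.** *In the setting of Theorem 2, let $(\mathcal F_w)$ be encoder classes satisfying (2), with gaps $\Delta_w^2$ and variational posteriors $\hat\rho_w$. On the event of that theorem, if $\frac12\mathcal F_{w_0}$ is $\delta$-accurate, then for every integer $R\ge w_0$,*
$$\frac1R\sum_{w=R}^{2R-1}\int|\theta-\theta^*|^2\,d\hat\rho_w\le C\Big\{\frac{1+t}n+\Delta_R^2\Big(\frac{w_0}R\log\frac1\delta+\delta^2\log^2\frac1\delta\Big)\Big\}.$$

Corollary 1 of Fan et al. uses width $R\asymp n^{1/(4p+2)}$ and a gap of order $R^{-4p}$, which gives risk $n^{-2p/(2p+1)}$ up to logarithms. Suppose that this approximation rate holds, in the sense that $\frac12\mathcal F_w$ is $O(w^{-2p})$-accurate for $w\le R$, up to logarithms. Choosing $w_0\asymp R^{1/(4p+1)}$ in Theorem 3 gives average risk $n^{-4p/(4p+1)}$, up to logarithms, with networks of the same order of size.

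We take the approximation rate as a hypothesis. The proof of that corollary approximates the prior transitions, whereas the posterior transitions also depend on later observations (see Bayer et al., 2021). The next result accounts for this dependence.

Consider the state-space model
$$p_\theta(x,z)=\prod_{i=1}^nm_\theta(z_{i-1},z_i)\,o_\theta(z_i,x_i).$$
Here $m_\theta$ is a transition density with respect to $\nu$, $o_\theta$ is an emission density, and $z_0$ is a dummy state encoding the initial law. Let $\Theta$ be bounded, open and convex, and let the prior satisfy Assumption 1(i). We impose two conditions.

- **(S1)** The functions $\log m_\theta$ and $\log o_\theta$ extend holomorphically in $\theta$ to a fixed complex neighborhood of $\overline\Theta$. They are bounded there, uniformly in their other arguments.
- **(S2)** For some $j$ and $c>0$ and all $\theta\in\Theta$, the stationary laws of $j$ consecutive observations under $\theta$ and $\theta^*$ are at total variation distance at least $c|\theta-\theta^*|$.

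Condition (S1) holds for the truncated Gaussian model of Fan et al. when the link function is bounded and the variances are bounded away from zero. Condition (S2) is an identifiability requirement. Let $f^{(k)}_\theta$ be the logits whose $i$th entry describes the law of $Z_i$ given $Z_{i-1}$ and $X_{i:i+k}$ under $\theta$.

**Corollary 1.** *Under (S1) and (S2), Assumptions 1 and 2 hold for the family (1), with constants independent of $n$, the supremum norm, and*
$$\|f\|^2=\frac1n\sum_{i=1}^n\int\operatorname{Var}_\nu\big(f_i(z,\cdot)\big)\,\nu(dz).$$
*There is $\kappa\in(0,1)$ such that any encoder class within $\|\cdot\|$-distance $\xi$ of every $f^{(k)}_\theta$, $\theta\in U$, is $C(\xi+\kappa^k)$-accurate. In particular, let $k\ge1$, let $\mathcal F$ be symmetric and convex, and let $\frac12\mathcal F$ have this approximation property with $\xi\le\kappa^k$. Then, with probability at least $1-e^{-t}$,*
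$$\int D^{(n)}_\alpha(\theta,\theta^*)\,d\hat\rho\le C\Big(\frac{1+t}n+k^2\kappa^{4k}\Big).$$

For finite alphabets, bounded lookup tables have $\xi=0$ when $B$ is a large enough constant. A bound linear in the gap gives $\kappa^{2k}$, and so asks for about twice the window to reach $1/n$.

## 4 LOWER BOUNDS AND A COUNTEREXAMPLE

### 4.1 Sharpness of the three orders

**Theorem 4.** *Fix $\alpha\in(0,1]$ and one of the cases (a), (b), (c) of Theorem 2. For every sufficiently small $\delta$ there are a model and a $\delta$-accurate encoder class satisfying the hypotheses of that case, with $\Delta\asymp\delta$, such that*
$$\mathbb E\int D^{(n)}_\alpha(\theta,\theta^*)\,d\hat\rho\ge c\,\mathcal E\qquad\text{for all }n\ge C/\mathcal E.$$
*All constants, including those in Assumptions 1 and 2, are independent of $\delta$ and $n$.*

In particular, no bound of higher order in the gap can hold without some condition on the encoder class.

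### 4.2 Second-moment neighborhoods are insufficient

Theorem 1 of Fan et al. (2026) defines its prior neighborhoods through the first two moments of the log-likelihood ratio under the truth. These moments do not control expectations under $q$, and the theorem fails as stated.

Let the $Z_i$ be independent Bernoulli$(\theta)$ variables, and let $X_i$ be $Z_i$ flipped with known probability $1/4$. Take $\theta^*=1/n$, and the uniform prior on $\{\theta_0,1/2\}$, where $\theta_0=e^{-n^{1/4}}/n$. Let $\mathcal Q$ contain only $q=\mathrm{Bernoulli}(n^{-1/8})^{\otimes n}$.

The latent log-likelihood ratio of $\theta^*$ to $\theta_0$ is $n^{1/4}\sum_iZ_i+O(1)$, so its first two moments are $O(\sqrt n)$. Their neighborhood of squared radius $O(\sqrt n)$ therefore has prior mass at least $1/2$. Also $\Delta^2=O(n^{-1/8}\log n)$. Their theorem would give risk $O(n^{-1/8}\log n)$ with probability tending to one.

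However, $\mathbb E_q\log p_{\theta_0}(Z)\le-n^{9/8}$, whereas $\mathbb E_q\log p_{1/2}(Z)=-n\log2$. The minimizer of $\Psi$ satisfies $\hat\rho(\theta)\propto\exp\{\alpha\mathbb E_q\log p_\theta(Z)\}$, so $\hat\rho(1/2)\to1$. Its risk tends to $D_\alpha(\mathrm{Bernoulli}(1/2)\|\mathrm{Bernoulli}(1/4))>0$.

## 5 CONCLUSION & DISCUSSION

The statistical cost of amortization is governed by how the gap changes with the parameter. Convexity limits this change, and symmetry with spare range makes the cost essentially the square of the gap. The estimator needs no modification.

The higher-order bounds need more than Theorem 1 does: a regular finite-dimensional model, bounded logits, and accuracy on a neighborhood of $\theta^*$. We have verified Assumption 2 for Markov chains, which include independent latent variables, but not for general graphs. We do not know whether Theorem 3 is sharp or holds at every width. Like earlier risk bounds, ours concern near-global minimizers.

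# Supplementary Materials

Constants $c,C>0$ may change from line to line. We write $\rho[\phi]=\int\phi\,d\rho$ and use the Donsker–Varadhan inequality
$$\rho[\phi]\le\mathrm{KL}(\rho\|\mu)+\log\mu[e^\phi].\tag{3}$$
Bayes' rule gives, for any $\theta$ and $\theta_1$,
$$-\ell(\theta)+\mathrm{KL}(q\|\pi_\theta)=-\ell(\theta_1)+\mathrm{KL}(q\|\pi_{\theta_1})+\mathbb E_q\log\frac{p_{\theta_1}(X,Z)}{p_\theta(X,Z)}.\tag{4}$$

## A Proof of Theorem 1

The first step is the usual argument for fractional posteriors (Yang et al., 2020; Alquier and Ridgway, 2020). For each $\theta$, the variable $\exp\{\alpha\ell(\theta)+(1-\alpha)nD^{(n)}_\alpha(\theta,\theta^*)\}$ has mean one. By Markov's inequality, its $\Pi$-integral is at most $e^t$ with probability at least $1-e^{-t}$. On this event, (3) and the definition of $G$ give
$$n(1-\alpha)\hat\rho[D^{(n)}_\alpha]+n\alpha\hat\rho[G]\le\alpha\Psi(\hat\rho,\hat q)+t.\tag{5}$$

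We may assume that $\Pi(\mathcal B)>0$. Let $\rho_0=\Pi(\cdot\mid\mathcal B)$ and
$$F(x,z)=\int\log\frac{p_{\theta^*}(x,z)}{p_\theta(x,z)}\,\rho_0(d\theta).$$
Jensen's inequality gives $\mathbb Ee^{\lambda F(X,Z)}\le e^{\lambda n\varepsilon^2}$. Hence $\pi_{\theta^*}[e^{\lambda F}]\le e^{\lambda n\varepsilon^2+t}$ with probability at least $1-e^{-t}$. On this event, (3) gives, for every $q$,
$$q[F]\le n\varepsilon^2+\lambda^{-1}\{\mathrm{KL}(q\|\pi_{\theta^*})+t\}.$$
Using (4) with $\theta_1=\theta^*$ and minimizing over $q\in\mathcal Q$, we get
$$\alpha\inf\Psi\le n\alpha(1+1/\lambda)\Delta^2+n\Delta^2_{\rm VI}+\alpha t/\lambda.$$
Combine this with (5) and $\Psi(\hat\rho,\hat q)\le\inf\Psi+1$. ∎

## B Proof of Theorems 2 and 3

Write $h=|\theta-\theta^*|$, $\mathcal R=\hat\rho[h^2]$ and $c_0=1/(6A)$.

By Assumption 1(ii), $\mathbb E_\theta\exp(v^\top\nabla\log p_\theta)\le e^{An|v|^2/2}$ for small $v$, so the score has mean zero. Taylor's theorem then gives $\mathrm{KL}(p_\theta\|p_{\theta^*})\le Anh^2/2$. Since $D_\alpha\le\mathrm{KL}$ and marginalization decreases KL, the first inequality of Theorem 2 follows. It remains to bound $\mathcal R$.

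### Step 1: Reduction to differences of the gap

In the first lemma, two terms of order $\log n$ cancel, as in the localization technique of Catoni (2007).

**Lemma 1.** *If $|\theta_1-\theta^*|\le r/2$, then*
$$\hat\rho[G-\ell/n]\le G(\theta_1)-\ell(\theta_1)/n+c_0\mathcal R+C/n.$$

*Proof.* Let $\rho_1$ be uniform on the ball of radius $r/(2\sqrt n)$ about $\theta_1$. Then $\mathrm{KL}(\rho_1\|\Pi)\le\frac d2\log n+C$. By symmetry of the ball and Assumption 1(ii), $\rho_1[\log p_\theta(X,z)]\ge\log p_{\theta_1}(X,z)-A$ for every $z$. Thus (4) gives
$$\inf\Psi\le nG(\theta_1)-\ell(\theta_1)+\frac d{2\alpha}\log n+C.$$
On the other hand, (3) and the upper bound on the prior density give
$$\mathrm{KL}(\hat\rho\|\Pi)\ge-\alpha c_0n\mathcal R-\log\Pi[e^{-\alpha c_0nh^2}]\ge-\alpha c_0n\mathcal R+\frac d2\log n-C.$$
Therefore $\Psi(\hat\rho,\hat q)\ge\hat\rho[nG-\ell]-c_0n\mathcal R+\frac d{2\alpha}\log n-C$. Comparing the two bounds on $\Psi$ proves the lemma. ∎

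**Lemma 2.** *The variable $W=\sup_{\Theta_0}\{\ell+3c_0nh^2\}$ satisfies $\mathbb Ee^{W/2}\le C$.*

*Proof.* The function $\log p_\theta(X,z)+An|\theta|^2/2$ is convex for each $z$. By Hölder's inequality, so is $\ell(\theta)+An|\theta|^2/2$. Hence, at any $\theta\in\Theta_0$, the function $\ell+3c_0nh^2$ exceeds its average over the ball of radius $r/\sqrt n$ about $\theta$ by at most $A$. Jensen's inequality gives
$$e^{W/2}\le Cn^{d/2}\int_\Theta e^{\ell(\theta)/2+nh^2/(4A)}\,d\theta.$$
By Assumption 1(iii), $\mathbb Ee^{\ell(\theta)/2}\le Ce^{-nh^2/(2A)}$. Take expectations and integrate. ∎

From now on we work on the event $W\le C+2t$. It has probability at least $1-e^{-t}$ and does not involve the encoder class. On it, Lemma 1 with $\theta_1=\theta^*$ gives
$$2c_0\mathcal R\le C\,\frac{1+t}n+\hat\rho[\Delta^2-G].\tag{6}$$
Since $G\ge0$, this proves part (a).

### Step 2: Extrapolating the posterior logits

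We will turn an encoder $f$ that is good at $\theta$ into an encoder $(1-s)f+sg$ that is almost as good at $\theta^*$. The ideal choice of $g$ is
$$\tau=f_\theta+(f_{\theta^*}-f_\theta)/s,$$
because $(1-s)f_\theta+s\tau=f_{\theta^*}$. The next lemma approximates $\tau$. Put
$$N=\lceil\log_2(1/\delta)\rceil,\qquad L_1=\frac1{r\sqrt\delta},\qquad L_2=\frac{2N}r.$$

**Lemma 3.** *Let $\mathcal A$ be a $\delta$-accurate encoder class. Let $L\in\{L_1,L_2\}$, and suppose that $s=Lh\in(0,1]$. Then $\theta\in U$, and there is $g$ with $\|g-\tau\|\le C\delta$, of the following form.*

- *If $L=L_1$, then $g\in\mathcal A$.*
- *If $L=L_2$, then $g=g_0+\sum_{j=1}^{N+2}c_jg_j$, with all $g_j\in\mathcal A$ and $\sum_{j\ge1}|c_j|\le1$.*

*Proof.* We have $h\le1/L\le r$, so $\theta\in U$. By Assumption 2(i), every $f_\vartheta$ with $\vartheta\in U$ is within $C\delta$ of a member of $\mathcal A$ in $\|\cdot\|$.

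Suppose $L=L_1$, and let $\theta'=\theta+(\theta^*-\theta)/s$. The segment from $\theta$ to $\theta'$ has length $1/L_1$ and contains $\theta^*$, so it lies in $U$. Expanding $f_{\theta^*}$ and $f_{\theta'}$ at $\theta$, the linear terms cancel and
$$\|\tau-f_{\theta'}\|_\infty\le C(h^2/s+h^2/s^2)\le C\delta.$$
Take $g\in\mathcal A$ within $C\delta$ of $f_{\theta'}$.

Suppose $L=L_2$. For $y\in[-1,1]$ set $\varphi(y)=f_{\theta^*+yr(\theta-\theta^*)/h}$. Then $f_{\theta^*}=\varphi(0)$ and $f_\theta=\varphi(y_0)$, where $y_0=s/(2N)\le1/2$. Assumption 2(iv) and $Ar\le1/2$ give $\|\varphi^{(j)}\|_\infty\le A2^{-j}j!$. So the Taylor polynomial $P$ of degree $N$ at zero satisfies, on $[-1,1]$,
$$\|\varphi-P\|_\infty\le A2^{-N-1},\qquad\|\varphi'-P'\|_\infty\le A(N+1)2^{-N-1}.\tag{7}$$

Bernstein's inequality states that a real polynomial $p$ of degree at most $N$ satisfies
$$|p'(y)|\le\frac{N}{\sqrt{1-y^2}}\,\max_{[-1,1]}|p|,\qquad |y|<1.$$
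Hence the functional $p\mapsto(p(0)-p(y_0))/s$ has norm at most one on these polynomials with the maximum norm. The dual unit ball is the convex hull of the signed point evaluations, and the space has dimension $N+1$. By Carathéodory's theorem, there are $y_1,\dots,y_{N+2}\in[-1,1]$ and coefficients with $\sum_j|c_j|\le1$ such that
$$\frac{p(0)-p(y_0)}s=\sum_{j=1}^{N+2}c_jp(y_j)$$
for all such $p$. By linearity, the identity also holds for the vector-valued polynomial $P$. With (7) and $y_0/s=1/(2N)$, this gives
$$\Big\|\tau-f_\theta-\sum_{j=1}^{N+2}c_j\varphi(y_j)\Big\|_\infty\le A2^{-N}\le A\delta.$$
Now replace $f_\theta$ and each $\varphi(y_j)$ by a member of $\mathcal A$ within $C\delta$. ∎

### Step 3: Transporting an encoder

It is essential that the leading coefficient in the next bound is exactly one.

**Lemma 4.** *Let $\theta,s,g$ be as in Lemma 3. Let $\|f\|_\infty\le B$ and $K_0=K(f,f_\theta)$. Then*
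$$K\big((1-s)f+sg,\,f_{\theta^*}\big)\le K_0+Cs\big(K_0+\delta\sqrt{K_0}+s\delta^2\big).$$

*Proof.* Put $u=f-f_\theta$, $v=f_{\theta^*}-f_\theta$ and $\zeta=s(g-\tau)-su$. Then
$$f+v=f_{\theta^*}+u,\qquad(1-s)f+sg=f+v+\zeta.$$
All these points lie in a fixed ball of $\mathbb V$. By Assumption 2(i) and (iv),
$$\|u\|\le C\sqrt{K_0},\qquad\|v\|_\infty\le Ch\le Cs,\qquad\|\zeta\|\le Cs(\delta+\sqrt{K_0}).$$
Assumption 2(ii) gives $K(f+v,f_{\theta^*})\le(1+Cs)K_0$.

By Assumption 2(iii) and polarization, the mixed second derivative of $K(\cdot,f_{\theta^*})$ in directions $u,\zeta$ is at most $C\|u\|\|\zeta\|$ in absolute value. The first derivative vanishes at the minimizer $f_{\theta^*}$. Integrating from $f_{\theta^*}$ to $f_{\theta^*}+u$ shows that the derivative at $f+v$ in direction $\zeta$ is at most $C\|u\|\|\zeta\|$. Taylor's theorem now gives
$$K(f+v+\zeta,f_{\theta^*})\le(1+Cs)K_0+C\|u\|\|\zeta\|+C\|\zeta\|^2.$$
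Substitute the bounds on $u$ and $\zeta$, and use $s\le1$. ∎

### Step 4: Convex classes

In case (b), take $\mathcal A=\mathcal F$ and $L=L_1$. In case (c), take $\mathcal A=\frac12\mathcal F$ and $L=L_2$. In both cases $\Delta\le\delta$, and the element $g$ of Lemma 3 belongs to $\mathcal F$. We claim that, for all $\theta$,
$$\Delta^2-G(\theta)\le CL\delta\Delta\,h+CL^2\delta^2h^2.\tag{8}$$

This is immediate if $G(\theta)\ge\Delta^2$. If $Lh>1$, it follows from $\Delta^2\le\delta\Delta$. Otherwise, apply Lemma 4 to $f\in\mathcal F$. By convexity, its left side is at least $\Delta^2$. Letting $K_0$ decrease to $G(\theta)\le\Delta^2$ proves (8).

Inserting (8) in (6) gives, for some constant $C_1$,
$$2c_0\mathcal R\le C\,\frac{1+t}n+C_1L\delta\Delta\sqrt{\mathcal R}+C_1L^2\delta^2\mathcal R.$$
If $C_1L^2\delta^2\le c_0$, we absorb the last term and solve for $\mathcal R$ to get
$$\mathcal R\le C\Big(\frac{1+t}n+L^2\delta^2\Delta^2\Big).\tag{9}$$
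If $C_1L^2\delta^2>c_0$, then (9) follows from part (a). Since $L_1^2\delta^2\asymp\delta$ and $L_2^2\delta^2\asymp\delta^2\log^2(1/\delta)$, parts (b) and (c) follow.

### Step 5: Finite averages

We adapt Maurey's sampling argument (see Barron, 1993) by resampling only a fraction $s$ of the members.

Let $f=M^{-1}\sum_lf^l$ with $f^l\in\mathcal H$, and let $g$ belong to the convex hull of $\mathcal H$. Write $g$ as the mean of a finitely supported distribution on $\mathcal H$. Independently for each $l$, replace $f^l$ with probability $s$ by a draw from that distribution.

The new average $\tilde f$ belongs to $\mathcal F$ and has mean $\bar f=(1-s)f+sg$. Each member moves with probability at most $s$, and by at most $2B$. Independence therefore gives $\mathbb E\|\tilde f-\bar f\|^2\le4B^2s/M$. By Assumption 2(iii),
$$\Delta^2\le\mathbb EK(\tilde f,f_{\theta^*})\le K(\bar f,f_{\theta^*})+Cs/M.\tag{10}$$

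Taking $s=1$ and minimizing over $g$ shows that $\Delta^2\le\delta^2+C/M\le C\delta^2$. Next choose $L$ and $g$ as in Step 4, applied to the convex hull. When $G(\theta)<\Delta^2$ and $s=Lh\le1$, Lemma 4 and (10) give
$$\Delta^2-G(\theta)\le CL\delta^2h.$$
In the remaining cases this inequality is immediate. By (6), $\mathcal R\le C\{(1+t)/n+L^2\delta^4\}$, which is part (d). This completes the proof of Theorem 2. ∎

### Step 6: Networks of growing width

Take $\mathcal A=\frac12\mathcal F_{w_0}$, $L=L_2$ and $J=(N+3)w_0$. By (2), the element $g$ of Lemma 3 is a convex combination of $N+3$ members of $\mathcal F_{w_0}$, so $g\in\mathcal F_J$. Thus $(1-s)f+sg\in\mathcal F_{w+J}$ for every $f\in\mathcal F_w$.

Let $G_w$ be the gap profile of $\mathcal F_w$. For $w\ge R$ we have $\Delta_w\le\Delta_R\le\delta$. The left side in Lemma 4 is now at least $\Delta^2_{w+J}$, so the proof of (8) gives
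$$\Delta_w^2-G_w(\theta)\le(\Delta_w^2-\Delta_{w+J}^2)+CL\delta\Delta_Rh+CL^2\delta^2h^2.$$
As in the derivation of (9),
$$\hat\rho_w[h^2]\le C\Big\{\frac{1+t}n+(\Delta_w^2-\Delta_{w+J}^2)+L^2\delta^2\Delta_R^2\Big\}.$$
The gaps are nonincreasing in $w$, so telescoping gives $\sum_{w=R}^{2R-1}(\Delta_w^2-\Delta_{w+J}^2)\le J\Delta_R^2$. Averaging over $w$ proves Theorem 3. ∎

## C Proof of Corollary 1

We use Doeblin's contraction throughout. A Markov kernel with density at least $\epsilon$ with respect to $\nu$ contracts the $L^1$ norm of signed densities of integral zero by the factor $1-\epsilon$. It contracts the oscillation of functions by the same factor.

### Step 1: Assumption 2(i) and (ii)

Let $\mathbb V$ be the space of logit sequences in (1). On a bounded subset of $\mathbb V$, the densities $Q_i^f$ lie between two positive constants. So do the marginal densities $\mu_i$ of $Z_i$ under $q_f$. With $\mu_0=1$, the chain rule gives
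$$nK(f,g)=\sum_{i=1}^n\int\mu_{i-1}K_i\,d\nu,\qquad K_i(z)=\mathrm{KL}\big(Q_i^f(z,\cdot)\|Q_i^g(z,\cdot)\big).\tag{11}$$
Taylor's formula for the log-normalizer gives
$$K_i(z)=\int_0^1(1-y)\operatorname{Var}_{Q_i^{f+y(g-f)}(z,\cdot)}\big((g_i-f_i)(z,\cdot)\big)\,dy.\tag{12}$$
If two densities satisfy $p\le Cp'$, then $\operatorname{Var}_p\le C\operatorname{Var}_{p'}$. Together with (11) and (12), this proves (i).

Adding $v$ to both $f$ and $g$ multiplies (12) by at most $e^{2\|v\|_\infty}$. The marginals $\mu_i'$ of $q_{f+v}$ satisfy
$$\mu_i'-\mu_i=(\mu_{i-1}'-\mu_{i-1})Q_i^f+\mu_{i-1}'(Q_i^{f+v}-Q_i^f).$$
The last term is bounded pointwise by $C\|v\|_\infty$. Doeblin's contraction gives $\|\mu_i'-\mu_i\|_1\le C\|v\|_\infty$ for all $i$, and the same identity then gives this bound pointwise. Thus $\mu_i'\le(1+C\|v\|_\infty)\mu_i$, and (ii) follows from (11).

### Step 2: Assumption 2(iii)

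Smoothness follows from boundedness of the logits. Let dots denote derivatives with respect to $f$ in direction $\zeta$, and write $Q_i=Q_i^f$. Put
$$\omega_i(z)^2=\operatorname{Var}_\nu(\zeta_i(z,\cdot)),\qquad b_i=\|\omega_i\|_2,$$
so that $\sum_ib_i^2=n\|\zeta\|^2$. Let $\tilde\zeta_i$ be $\zeta_i$ centered under $Q_i(z,\cdot)$. Then $\dot Q_i=Q_i\tilde\zeta_i$ and $\ddot Q_i=Q_i(\tilde\zeta_i^2-\int Q_i\tilde\zeta_i^2\,d\nu)$. Hence
$$\|\dot Q_i(z,\cdot)\|_2\le C\omega_i(z),\qquad\|\ddot Q_i(z,\cdot)\|_1\le C\omega_i(z)^2.$$
We also have
$$\dot K_i=\int\dot Q_i\log\frac{Q_i}{Q_i^g}\,d\nu,\qquad\ddot K_i=\int\Big(\ddot Q_i\log\frac{Q_i}{Q_i^g}+\frac{\dot Q_i^2}{Q_i}\Big)d\nu.$$
Therefore $K_i\le C$, $|\dot K_i|\le C\omega_i$ and $|\ddot K_i|\le C\omega_i^2$.

Differentiate $\mu_i=\mu_{i-1}Q_i$ once and twice. The derivatives of the marginals integrate to zero and vanish at $i=0$. For some $\varrho<1$ we obtain
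$$\begin{aligned}
\|\dot\mu_i\|_1&\le\varrho\|\dot\mu_{i-1}\|_1+Cb_i,\\
\|\dot\mu_i\|_2&\le C\|\dot\mu_{i-1}\|_1+Cb_i,\\
\|\ddot\mu_i\|_1&\le\varrho\|\ddot\mu_{i-1}\|_1+C\|\dot\mu_{i-1}\|_2\,b_i+Cb_i^2.
\end{aligned}$$
Taking $\ell^2$ norms over $i$ in the first two lines gives $\sum_i\|\dot\mu_i\|_2^2\le C\sum_ib_i^2$. Summing the third line then gives $\sum_i\|\ddot\mu_i\|_1\le C\sum_ib_i^2$. By (11) and the Cauchy–Schwarz inequality,
$$n|\ddot K|\le C\sum_i\big(\|\ddot\mu_{i-1}\|_1+\|\dot\mu_{i-1}\|_2\,b_i+b_i^2\big)\le Cn\|\zeta\|^2.$$

### Step 3: Assumption 2(iv)

Analytic continuation of strongly mixing filters is a known technique (Tadić and Doucet, 2018). We give a direct argument for the statement needed here.

Let $\psi_{\theta,i}(z,z')=\log m_\theta(z,z')+\log o_\theta(z',X_i)$, with $z=z_0$ when $i=1$. By (S1), $|\psi_{\theta,i}|\le A_0$ for some $A_0>0$. Let $\beta_{\theta,i}(z)$ be proportional to $p_\theta(X_{i+1:n}\mid Z_i=z)$, normalized to have $\nu$-integral one. Then $\beta_{\theta,n}=1$ and
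$$\beta_{\theta,i-1}(z)\propto\int e^{\psi_{\theta,i}(z,z')}\beta_{\theta,i}(z')\,\nu(dz'),$$
which implies $|\log\beta_{\theta,i}|\le2A_0$. The posterior is $q_{f_\theta}$, where
$$f_{\theta,i}(z,z')=\psi_{\theta,i}(z,z')+\log\beta_{\theta,i}(z').$$
Thus $\|f_\theta\|_\infty\le3A_0$, and the posterior transition densities are at least $\epsilon=e^{-6A_0}$.

Let $P_i$ be the posterior kernels at $\theta^*$, and put $a=\epsilon/24$. By Cauchy's estimate, $v_i=\psi_{\theta,i}-\psi_{\theta^*,i}$ satisfies $|v_i|\le\epsilon a/2$ for $\theta$ in a fixed complex ball about $\theta^*$. Define $u_n=0$ and
$$u_{i-1}(z)=\log\int e^{v_i(z,z')+u_i(z')}P_i(z,dz')-\epsilon\int u_i\,d\nu.$$
A complex random variable with $|Y|\le y\le1/4$ satisfies $|\log\mathbb Ee^Y-\mathbb EY|\le3y^2$, for the principal logarithm. Also, $P_i(z,\cdot)-\epsilon\nu$ is a positive measure of mass $1-\epsilon$. So $\|u_i\|_\infty\le a$ implies
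$$\|u_{i-1}\|_\infty\le(1-\epsilon)a+\epsilon a/2+12a^2=a.$$
By induction, all $u_i$ are holomorphic in $\theta$ and bounded by $a$.

For real $\theta$, the backward recursion gives $\beta_{\theta,i}\propto\beta_{\theta^*,i}e^{u_i}$. Consequently
$$f_{\theta,i}(z,z')=f_{\theta^*,i}(z,z')+v_i(z,z')+u_i(z')-\log\int\beta_{\theta^*,i}e^{u_i}\,d\nu.$$
The right side is holomorphic and bounded on the complex ball, uniformly in $i,n,X,z,z'$. Cauchy's estimates give (iv), after increasing $A$ and decreasing $r$.

### Step 4: Assumption 1

Part (i) is assumed, and it is preserved when $A$ increases and $r$ decreases. Part (ii) follows from (S1) and Cauchy's estimate.

For (iii), fix $\theta$. By (S2), there is a set $E$ of blocks of length $j$ whose stationary probabilities under $\theta$ and $\theta^*$ differ by at least $ch$. Let $S$ count the indices $i$ with $X_{i:i+j-1}\in E$.

Under either parameter, Doeblin's contraction shows that $\mathbb ES$ is within $C$ of $n$ times the stationary probability. It also shows that the martingale $\mathbb E[S\mid X_{1:i},Z_{1:i}]$ has increments bounded by $C$. By Azuma's inequality, the test that thresholds $S/n$ midway between the two probabilities has both errors at most $Ce^{-cnh^2}$.

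By the Cauchy–Schwarz inequality, $\int(p_\theta^{(n)}p_{\theta^*}^{(n)})^{1/2}$ is at most the sum of the square roots of these errors. Taking logarithms gives (iii).

### Step 5: Finite windows

Define $\beta^{(k)}_{\theta,i}$ like $\beta_{\theta,i}$, using only $X_{i+1:i+k}$. Then $f^{(k)}_{\theta,i}=\psi_{\theta,i}+\log\beta^{(k)}_{\theta,i}$, which is also bounded by $3A_0$. The two backward functions agree if $i+k\ge n$. Otherwise,
$$\frac{\beta_{\theta,i}(z)}{\beta^{(k)}_{\theta,i}(z)}\propto\mathbb E_\theta\big[\beta_{\theta,i+k}(Z_{i+k})\mid Z_i=z,\,X_{1:i+k}\big],$$
where the function $\beta_{\theta,i+k}$ is held fixed. Put $\kappa=1-\epsilon$. The right side is at least $e^{-2A_0}$, and its oscillation in $z$ is at most $e^{2A_0}\kappa^k$. Hence $\|f_\theta-f_\theta^{(k)}\|\le e^{4A_0}\kappa^k$, and Assumption 2(i) gives the accuracy claim.

For the risk bound, apply Theorem 2(c) with $\delta=C\kappa^k$ when this is at most $1/2$. For the finitely many remaining values of $k$, apply Theorem 2(a). ∎

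## D Proof of Theorem 4

### Step 1: The model

Let $\Theta=(-1/4,1/4)$ and $\theta^*=0$, with the uniform prior on $[-1/8,1/8]$. The pairs $(X_i,Z_i)$ are independent, $Z_i$ is uniform on $\{\pm1\}^2$, and $X_i=(Y_i,V_i)$. Here $Y_i\sim\mathrm{Bernoulli}(1/2+\theta)$ is independent of $(V_i,Z_i)$, and
$$\mathbb P_\theta(V_i=v\mid Z_i=z)\propto\exp\{a_1(\theta)v_1z_1+a_2(\theta)v_2z_2\},\qquad v\in\{\pm1\}^2.$$
The marginal law of $V_i$ is uniform. So $\ell$ is the Bernoulli log-likelihood ratio, and $D_\alpha^{(n)}(\theta,0)\asymp\theta^2$.

Take $\mathbb V=\mathbb R^2$, with both norms Euclidean, and let $q_b(z)\propto\exp\sum_{i,j}b_jV_{ij}z_{ij}$. Then $\pi_\theta=q_{a(\theta)}$, and
$$\begin{aligned}K(b,a)&=\sum_{j=1}^2\{(b_j-a_j)\tanh b_j+\log\cosh a_j-\log\cosh b_j\}\\&=\sum_{j=1}^2(a_j-b_j)^2\int_0^1(1-y)\operatorname{sech}^2\big(b_j+y(a_j-b_j)\big)\,dy.\end{aligned}$$
Assumption 2(i)–(iii) follows from these formulas. The gap profile is deterministic.

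### Step 2: The three classes

Let $\epsilon=c_1\delta$ for a small constant $c_1$, and choose the following.

| Case | $a(\theta)$ | $\mathcal F\subset[-1,1]^2$ |
|---|---|---|
| (a) | $(\theta,\,0)$ | $\lvert b_1\rvert\ge\epsilon$ |
| (b) | $(\theta,\,\theta^2)$ | $b_2\ge\epsilon+\sqrt\epsilon\,b_1$ |
| (c) | $\big(\theta,\ \epsilon\{2+\sin(\theta\log(1/\epsilon))\}\big)$ | $b_2=0$ |

Since $\epsilon\log^j(1/\epsilon)\le j!$, Assumptions 1 and 2 hold with constants independent of $\epsilon$.

Each class is $C\epsilon$-accurate, and so is $\frac12\mathcal F$ in case (c). In case (b), this holds because $(\theta,\theta^2+5\epsilon/4)\in\mathcal F$. Each class is also at distance of order $\epsilon$ from $a(0)$. Thus the hypotheses hold for small $c_1$, and $\Delta\asymp\delta$.

Let $b^*$ minimize $K(b,a(0))$ over $\mathcal F$, and put
$$\Gamma=\frac d{d\theta}K(b^*,a(\theta))\Big|_{\theta=0}=\sum_j\{\tanh a_j(0)-\tanh b_j^*\}\,a_j'(0).$$

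In case (a), $b^*=(\pm\epsilon,0)$, so $|\Gamma|\asymp\epsilon$.

In case (b), comparison with $(0,\epsilon)$ gives $|b^*|\le C\epsilon$. The gradient of $K(\cdot,0)$ has coordinates $b_j\operatorname{sech}^2b_j$ and vanishes only at $0\notin\mathcal F$. So the linear constraint is active, and $b_2^*=\epsilon+\sqrt\epsilon\,b_1^*\asymp\epsilon$. Stationarity along the constraint gives
$$b_1^*\operatorname{sech}^2b_1^*=-\sqrt\epsilon\,b_2^*\operatorname{sech}^2b_2^*.$$
Hence $|\Gamma|=|\tanh b_1^*|\asymp\epsilon^{3/2}$.

In case (c), $b^*=0$, so $\Gamma=\tanh(2\epsilon)\,\epsilon\log(1/\epsilon)\asymp\epsilon^2\log(1/\epsilon)$.

In all three cases, $|\Gamma|\asymp\sigma$, where $\sigma=\sqrt{\mathcal E}$.

### Step 3: From the slope to the risk

Choose $\theta_1$ with sign opposite to that of $\Gamma$ and with $|\theta_1|\le r/2$. Using the encoder $b^*$ at $\theta_1$ gives
$$G(\theta_1)\le\Delta^2-c\sigma|\theta_1|+C\theta_1^2.\tag{13}$$
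In the other direction, for all $\theta$,
$$G(\theta)\ge\Delta^2-C\sigma|\theta|-C\theta^2.\tag{14}$$
In cases (b) and (c), this is (8). In case (a), use the optimal encoder for $\theta$ at parameter zero. Since $|\nabla_aK(b,a)|\le C\sqrt{K(b,a)}$, we get $\Delta^2\le G(\theta)+C\sqrt{G(\theta)}\,|\theta|+C\theta^2$. This gives (14) when $G(\theta)\le\Delta^2$, and (14) is immediate otherwise.

Let $T=\ell'(0)/n$. Then $\mathbb ET^2=4/n$ and $|\ell(\theta)|/n\le T^2+C\theta^2$. Insert this bound, (13) and (14) in Lemma 1, and take expectations:
$$c\sigma|\theta_1|-C\theta_1^2\le C\sigma\sqrt{\mathbb E\mathcal R}+C\,\mathbb E\mathcal R+C/n.$$
Take $|\theta_1|$ to be a sufficiently small constant multiple of $\sigma$. The left side is then at least $c\sigma^2$. For $n\ge C/\sigma^2$ the last term can be absorbed, which forces $\mathbb E\mathcal R\ge c\sigma^2$. Since $D_\alpha^{(n)}(\theta,0)\ge c\theta^2$, the theorem follows. ∎
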